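\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\d{\mathbf d}
\def\e{\mathbf e}
\def\g{\mathbf g}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\trt{^{\scriptscriptstyle T}}

\title{A Short Convergence Proof for Parallel Decomposition Algorithms for SVMs Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manno, Palagi and Sagratella proposed a parallel decomposition scheme for training Support Vector Machines. Their main theorem states that the most violating step tends to zero, under the standing assumption that the most violating pair is always unique. We give one short, self-contained proof of this theorem and of its two variants for diminishing stepsizes. It needs uniqueness only near non-optimal limit points. Uniqueness was introduced as a notational convenience, but we show that all three statements are false without it. We also prove, with no uniqueness assumption, that the scheme terminates when run with numerical tolerances.
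\end{abstract}
\noindent\textbf{Keywords.} Support Vector Machine, Parallel Decomposition, Most Violating Pair, Convergence Analysis

\section{Introduction}
Training a Support Vector Machine (SVM) on $n$ samples with labels $\y\in\{-1,1\}^n$ amounts to solving
\begin{equation}\label{svm}
\min_{\x}\ f(\x):=\tfrac12\x\trt Q\x-\e\trt\x
\qquad\text{subject to}\qquad \y\trt\x=0,\quad \mathbf 0\le\x\le C\e,
\end{equation}
where $C>0$ and $Q$ is symmetric and positive semidefinite. Since $Q$ is typically large and dense, the usual solvers change only a few variables at a time. Sequential Minimal Optimization \cite{Platt} changes two, and a standard choice is the Most Violating Pair (MVP) of the optimality conditions \cite{KSBM}. The convergence of such sequential methods was established in \cite{KG,Lin01,Lin02}, and a convergent Jacobi-type method was given in \cite{LPP}.

Manno, Palagi and Sagratella \cite{MPS} introduced a general scheme in which disjoint blocks of variables are optimized in parallel.\footnote{Theorem numbers and all our comments refer to the arXiv paper \cite{MPS}. We have not compared it with the text of the later journal article \cite{MPS18}.} Let $S(\x)$ be the length of the exact step along the MVP at $\x$. Their main result, Theorem~1, states that with an Armijo linesearch the scheme either stops at a solution or satisfies
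\begin{equation}\label{goal}
\lim_{k\to\infty}S(\x^k)=0.
\end{equation}
Their Theorems 2 and 3 state the same for diminishing stepsizes. All three are under the standing assumption \cite[Section 2]{MPS} that the MVP is unique at every feasible point. The proofs first obtain $\liminf S(\x^k)=0$, and then argue that each oscillation of $S(\x^k)$ forces the iterates to travel a fixed distance. This last step is not valid, because $S$ is discontinuous. We know of no other proof.

In this work we prove the three theorems together (Theorem~\ref{main}). The lower limit follows from comparing two values of each subproblem. Diminishing stepsizes need no separate decrease estimate, since they eventually satisfy the Armijo inequality. For the full limit there are two cases. If the objective values tend to the optimum, then \eqref{goal} follows from an elementary bound. If they do not, then the MVP is eventually constant, and the distance from one of its two variables to a bound tends to zero.

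The uniqueness assumption needs care. Taken literally it almost never holds for \eqref{svm}: if $n\ge3$ and both labels occur, it fails at $\x=\mathbf 0$. We therefore use only a weaker, local form of it. In \cite{MPS} it is said to be immaterial, but \emph{if it is simply removed, then each of the three theorems is false}. Several conclusions do hold with arbitrary ties. These are the lower limit, the full limit \eqref{goal} for a linesearch when every iteration is a descent iteration, and finite termination under numerical tolerances.

Our proofs rely on no result of \cite{MPS}, but they use known ideas. In Lemma~\ref{gap}, the lower bound is essentially Lin's decrease estimate \cite{Lin02}, and the upper bound is the usual linearization bound (compare \cite{LS}). Lemma~\ref{decrease} is a condensed form of the standard sufficient decrease argument, used in \cite{FSS,MPS,TY}. Lemma~\ref{freeze} replaces the invalid step. It borrows from Lin \cite{Lin01} the idea that, near a non-optimal limit point, the order of the gradient components restricts the way variables can move.

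Sections~\ref{sec:prel} and~\ref{sec:model} recall the most violating step and the algorithm. Section~\ref{sec:analysis} contains the proof, Section~\ref{sec:ties} the counterexamples, and Section~\ref{sec:real} the results that hold in the presence of ties.

\paragraph{Notation}
We write $\e$ for the all-ones vector, $\e_r$ for the $r$-th unit vector and $\|\cdot\|$ for the Euclidean norm. For a set of indices $P$, the symbols $\x_P$, $\x_{-P}$ and $Q_{PP}$ stand for the subvector on $P$, the complementary subvector and the principal submatrix. The feasible set is $\F$, the optimal value is $f^*$, and $\Lambda>0$ is an upper bound on the eigenvalues of $Q$.

\section{Optimality Conditions and a Preliminary Bound}\label{sec:prel}
Replace $x_r$ by $C-x_r$ whenever $y_r=-1$. Keeping the same letters, problem \eqref{svm} takes the form
\begin{equation}\label{normal}
\min_{\x}\ f(\x)=\tfrac12\x\trt Q\x+\mathbf c\trt\x+\text{const}
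\qquad\text{subject to}\qquad \e\trt\x=b,\quad \mathbf 0\le\x\le C\e.
\end{equation}
This change of variables preserves distances, blocks and the eigenvalues of each $Q_{PP}$, so it does not affect the algorithm or the hypotheses of \cite{MPS}. Except in Section~\ref{sec:ties} we work with \eqref{normal}, for arbitrary $\mathbf c$ and $b$.

Let $\g=\nabla f$ and
\[
I_{up}(\x)=\{r: x_r<C\},\qquad I_{low}(\x)=\{r:x_r>0\}.
\]
An MVP at $\x\in\F$ is a pair $(i,j)$ such that $i$ minimizes $g_r(\x)$ over $I_{up}(\x)$ and $j$ maximizes $g_r(\x)$ over $I_{low}(\x)$. Its violation is $\Delta(\x)=g_j(\x)-g_i(\x)$. By the Karush--Kuhn--Tucker conditions, $\x$ is non-optimal exactly when both sets are nonempty and $\Delta(\x)>0$.

\begin{definition}[Most violating step]
Let $\x\in\F$ be non-optimal, let $(i,j)$ be an MVP at $\x$, and put $\kappa=(\e_i-\e_j)\trt Q(\e_i-\e_j)\in[0,2\Lambda]$. Exact minimization from $\x$ along $\e_i-\e_j$ within $\F$ gives a step of length
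\begin{equation}\label{S}
S(\x)=\sqrt2\,\min\{\Delta(\x)/\kappa,\ C-x_i,\ x_j\},
\end{equation}
where $\Delta(\x)/0=+\infty$.
\end{definition}
This is the quantity called $S_{\texttt{MVP}}$ in \cite{MPS}. If there are several MVPs, any one may be used. Because of the bounds, $S$ can be arbitrarily small far from a solution (see e.g.\ \cite[Section 3.1]{R}). However, it cannot be large near one.

\begin{lemma}\label{gap}
There is $\mu>0$ such that every non-optimal $\x\in\F$ satisfies
\[
\mu\, S(\x)^2\le f(\x)-f^*\le nC\,\Delta(\x).
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(\x)$ and $t=S(\x)/\sqrt2$, so that $\kappa t\le\Delta$ and $t\le C$. The point $\x+t(\e_i-\e_j)$ is feasible, hence
\[
f(\x)-f^*\ge t\Delta-\tfrac12\kappa t^2\ge\tfrac12t\Delta\ge\tfrac12\max\{\kappa,\Delta/C\}\,t^2 .
\]
If $\kappa=0$, then $Q(\e_i-\e_j)=\mathbf 0$, and $\Delta=c_j-c_i>0$ depends only on the pair. There are finitely many pairs, so the first inequality follows.

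Let $\x^*$ be a solution. The positive entries of $\x-\x^*$ have indices in $I_{low}(\x)$, and the negative entries have indices in $I_{up}(\x)$. In absolute value both groups have the same sum, which is at most $nC$. By convexity, $f(\x)-f^*\le\g(\x)\trt(\x-\x^*)\le nC\Delta$.
\end{proof}

\section{The Parallel Decomposition Model}\label{sec:model}
The scheme of \cite{MPS} reads as follows.

\begin{algorithm}\label{alg}
Start from $\x^0\in\F$. For $k=0,1,\dots$, stop if $\x^k$ is a solution, and otherwise perform these steps.
\begin{description}
\item[S.1 (Blocks)] Select a family $\mathcal J^k$ of disjoint sets of indices, and a number $\tau_P^k\ge0$ for each $P\in\mathcal J^k$.
\item[S.2 (Subproblems)] For each $P\in\mathcal J^k$, find a solution $\z^{k,P}$ of
\begin{equation}\label{sub}
\min\Big\{f(\z)+\tfrac12\tau_P^k\|\z-\x^k\|^2:\ \z\in\F,\ \z_{-P}=\x^k_{-P}\Big\}.
\end{equation}
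\item[S.3 (Update)] Put $\d^k=\sum_{P\in\mathcal J^k}(\z^{k,P}-\x^k)$ and $\x^{k+1}=\x^k+\alpha^k\d^k$, with $\alpha^k\in(0,1]$.
\end{description}
\end{algorithm}
The blocks are disjoint, so $\x^k+\d^k\in\F$. By convexity all iterates are feasible.

\section{Convergence Analysis}\label{sec:analysis}
\begin{definition}[Descent iteration]
Fix $\epsilon>0$. Iteration $k$ is a \emph{descent iteration} if $\|\d^k_P\|\ge\epsilon S(\x^k)$ for some $P\in\mathcal J^k$. We denote the set of descent iterations by $K$.
\end{definition}
As in \cite{MPS}, we assume that there are $L\ge0$ and $\underline\tau>0$ such that, for every $k$,
\begin{enumerate}[(i)]
\item at least one of $k,\dots,k+L$ belongs to $K$;
\item each $P\in\mathcal J^k$ has $\tau^k_P\ge\underline\tau$ or $Q_{PP}\succ0$.
\end{enumerate}
The stepsizes follow one of two rules.
\begin{description}
\item[(A) Armijo linesearch.] For fixed $s\in(0,1]$ and $\gamma,\theta\in(0,1)$, the stepsize $\alpha^k$ is the largest $\alpha\in\{s,s\gamma,s\gamma^2,\dots\}$ such that
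\begin{equation}\label{armijo}
f(\x^k+\alpha\d^k)-f(\x^k)\le\theta\alpha\,\g(\x^k)\trt\d^k.
\end{equation}
\item[(D) Diminishing stepsizes.] We have $\alpha^k\to0$ and $\sum_k\alpha^k=\infty$. In addition, either $L=0$ or $\{\alpha^k\}$ is nonincreasing.
\end{description}
Rule (A) is the standard linesearch invoked for Theorem~1 of \cite{MPS}; inequality \eqref{armijo} alone would allow summable stepsizes. We use only that (A) gives \eqref{armijo} and $\inf_k\alpha^k>0$. The two cases of (D) are those of Theorems 2 and 3 of \cite{MPS}.

\begin{lemma}\label{decrease}
Let Algorithm~\ref{alg} generate an infinite sequence under {\rm(i)}, {\rm(ii)} and either rule. Then $f(\x^k)$ converges,
\begin{equation}\label{sum}
\sum_k\alpha^k\|\d^k\|^2<\infty,
\end{equation}
and $\liminf_k S(\x^k)=0$. Under {\rm(A)} we also have $\d^k\to\mathbf 0$.
\end{lemma}
\begin{proof}
There are finitely many possible blocks, so (ii) gives $\rho>0$ with $Q_{PP}+\tau_P^kI\succeq\rho I$ for all $k$ and all $P\in\mathcal J^k$. The objective of \eqref{sub} is no larger at $\z^{k,P}$ than at $\x^k$. Expanding this inequality and summing over $P$, we get
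\begin{equation}\label{slope}
\g(\x^k)\trt\d^k+\tfrac{\rho}{2}\|\d^k\|^2\le0 .
\end{equation}
The left side of \eqref{armijo} is at most $\alpha\,\g(\x^k)\trt\d^k+\frac12\alpha^2\Lambda\|\d^k\|^2$. By \eqref{slope}, inequality \eqref{armijo} therefore holds whenever $0<\alpha\le(1-\theta)\rho/\Lambda$. So the stepsizes of (A) are bounded away from zero, and those of (D) eventually satisfy \eqref{armijo} with $\theta=1/2$. In both cases, for large $k$,
\[
f(\x^k)-f(\x^{k+1})\ge\tfrac12\theta\rho\,\alpha^k\|\d^k\|^2 .
\]
Since $f\ge f^*$ on $\F$, the values converge and \eqref{sum} holds. Under (A) this gives $\d^k\to\mathbf 0$.

Finally, $\sum_{k\in K}\alpha^k=\infty$. This is clear under (A) or when $L=0$. For nonincreasing stepsizes it follows from $\sum_{k\ge\min K}\alpha^k\le(L+1)\sum_{k\in K}\alpha^k$. But $\sum_{k\in K}\alpha^kS(\x^k)^2<\infty$ by \eqref{sum}, so $\liminf_kS(\x^k)=0$.
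\end{proof}

To pass to the full limit we use the following condition.
\begin{description}
\item[(U)] Every non-optimal limit point of $\{\x^k\}$ has a neighbourhood in which each feasible point has a unique MVP.
\end{description}
The standing assumption of \cite{MPS} implies (U).

\begin{lemma}\label{freeze}
In the setting of Lemma~\ref{decrease}, suppose that {\rm(U)} holds and that $\lim_k f(\x^k)>f^*$. Then the MVP at $\x^k$ is a fixed pair $(i,j)$ for all large $k$, and both $x_i^k$ and $x_j^k$ converge.
\end{lemma}
\begin{proof}
The substitution $\x\mapsto C\e-\x$ preserves the form \eqref{normal} and exchanges the two members of an MVP, so it suffices to treat $j$. Throughout the proof $k$ is large.

No limit point is optimal. By (U) and compactness there is $\sigma>0$ such that the MVP is unique at every feasible point of the open ball $B^k$ with centre $\x^k$ and radius $\sigma$. Define
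\[
A=\{r:\ x_r^k>0\text{ for infinitely many }k\},\qquad
\G=\{\x\in\F:\ I_{low}(\x)\subseteq A\}.
\]
Then $\x^k\in\G$, and so $\d^k=(\x^{k+1}-\x^k)/\alpha^k$ vanishes outside $A$.

\smallskip\noindent
\emph{Step 1: there is $j\in A$, independent of $k$, such that}
\begin{equation}\label{dom}
g_j(\x)\ge g_r(\x)\qquad\text{for all } r\in A \text{ and } \x\in\G\cap B^k.
\end{equation}
The convex set $\G^\circ=\{\x\in\F: I_{low}(\x)=A\}$ contains an average of finitely many iterates. It also contains the open segment from this average to any point of $\G$, so it is dense in $\G$. On the connected set $\G^\circ\cap B^k$, the index that maximizes $g_r$ over $A$ is unique, hence locally constant, hence constant. By \eqref{sum} we have $\x^{k+1}-\x^k\to\mathbf 0$, so $\x^{k+1}\in\G\cap B^k\cap B^{k+1}$. Thus $\G^\circ$ meets $B^k\cap B^{k+1}$, and the index is the same for $k$ and $k+1$. Density now gives \eqref{dom}.

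\smallskip\noindent
\emph{Step 2: if $\|\d^k\|<\sigma$, then $d_j^k\le0$.}
Suppose that $d_j^k>0$, and let $P\in\mathcal J^k$ contain $j$. The entries of $\d^k_P$ sum to zero, so $d_r^k<0$ for some $r\in P\cap A$. For $0\le t\le\min\{d_j^k,-d_r^k\}$, the point $\z^{k,P}+t(\e_r-\e_j)$ moves two coordinates of $\z^{k,P}$ back towards their values at $\x^k$. It is therefore feasible for \eqref{sub} and lies in $\G\cap B^k$. As $t$ grows, the proximal term does not increase, and by \eqref{dom} neither does $f$. This is impossible, since by (ii) problem \eqref{sub} has only one solution.

\smallskip\noindent
\emph{Step 3: conclusion.}
Step 2 gives $d_j^k\le\|\d^k\|^2/\sigma$, whatever the size of $\d^k$. By \eqref{sum}, the increases of the nonnegative sequence $x_j^k$ have a finite sum, so $x_j^k$ converges.

Since $j\in A$, we have $x_j^k>0$ infinitely often. Under (A), $x_j^k$ is eventually nonincreasing, by Step 2 and $\d^k\to\mathbf 0$. Under (D), we have $x_j^{k+1}\ge(1-\alpha^k)x_j^k$ with $\alpha^k<1$. In either case $x_j^k>0$ for all large $k$. Then $j\in I_{low}(\x^k)\subseteq A$, and by \eqref{dom} $j$ is the second member of the MVP at $\x^k$.
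\end{proof}

\begin{theorem}\label{main}
Run Algorithm~\ref{alg} with rule {\rm(A)} or {\rm(D)}, and assume {\rm(i)}, {\rm(ii)} and {\rm(U)}. Unless the algorithm stops at a solution, the sequence $\{\x^k\}$ has a limit point and $S(\x^k)\to0$.
\end{theorem}
\begin{proof}
A limit point exists because $\F$ is compact. By Lemma~\ref{decrease}, $f(\x^k)$ converges. If the limit is $f^*$, then $S(\x^k)\to0$ by the first inequality of Lemma~\ref{gap}.

Otherwise the second inequality keeps the term $\Delta(\x^k)/\kappa$ of \eqref{S} bounded away from zero. By Lemma~\ref{freeze}, the remaining part $\min\{C-x_i^k,x_j^k\}$ converges. Its limit must be zero, because $\liminf_kS(\x^k)=0$. Hence $S(\x^k)\to0$.
\end{proof}

\section{Counterexamples in the Presence of Ties}\label{sec:ties}
We now show that (U) cannot be deleted from Theorem~\ref{main}. We use the original variables of \eqref{svm}, with
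\[
n=5,\qquad C=1,\qquad \y=(1,-1,1,-1,-1)\trt,\qquad Q=\operatorname{diag}(1,1,2,2,1).
\]
In these variables $g_r=y_r\,\partial f/\partial x_r$. With $u=1-x_1$ and $v=1-2x_3$,
\[
\g=(-u,\ 1-x_2,\ -v,\ 1-2x_4,\ 1-x_5)\trt .
\]
At all iterates of the two examples, $u$, $v$, $g_2$ and $g_4$ lie in the interval $(0,g_5)$. Such a point is not optimal. Its MVP is $(1,5)$ if $u>v$, is $(3,5)$ if $v>u$, and may be either if $u=v$. Both variables of the pair increase in the most violating step, and \eqref{S} gives
\begin{equation}\label{exS}
S=\sqrt2\,u\quad\text{for }(1,5),\qquad\qquad S=\sqrt2\,(v+g_5)/3\quad\text{for }(3,5).
\end{equation}
Condition (ii) holds because $Q\succ0$.

\begin{example}[Armijo linesearch with $L=1$]
Consider the feasible points
\[
\x=\big(1-u,\ 1-u,\ \tfrac{1-v}2,\ \tfrac{1-v}2,\ 0\big)\trt,
\qquad\text{where}\qquad f(\x)=u^2+\tfrac12v^2-\tfrac32,
\]
and start from $u=3/4$, $v=1/2$. For even $k$ select only the block $\{1,2\}$, with $\tau=1$. Its subproblem minimizes $u^2+(u-u^k)^2$, so it halves $u$. For odd $k$ select only $\{3,4\}$, with $\tau=2$. Its subproblem minimizes $\frac12v^2+\frac12(v-v^k)^2$, so it halves $v$. In both cases
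\[
f(\x^k+\d^k)-f(\x^k)=\tfrac34\nabla f(\x^k)\trt\d^k,
\]
so rule (A) with $s=1$ and $\theta\le3/4$ gives $\alpha^k=1$.

For even $k$ we have $u^k=\frac32v^k$. The MVP is $(1,5)$ and $\|\d^k\|=\frac12S(\x^k)$, so (i) holds with $\epsilon=1/2$ and $L=1$. For odd $k$ we have $u^k=\frac34v^k$. The MVP is $(3,5)$ and $S(\x^k)>\sqrt2/3$. Hence \eqref{goal} fails. The MVP is unique at every iterate, so no tie-breaking rule can help.
\end{example}

\begin{example}[Decreasing stepsizes with $L=0$]\label{ex2}
Let $\alpha^k=1/(k+5)$ and $\x^0=(\frac34,\frac34,\frac38,\frac38,0)\trt$. At each iteration select only the MVP, with $\tau=0$ and with ties broken in any way. Every iteration is then a descent iteration with $\epsilon=1$. We claim that $x_2$ and $x_4$ never change, and that
\[
\tfrac1{k+4}\le u^k\le\tfrac14,\qquad 0<v^k\le\tfrac14 .
\]
This holds for $k=0$. If it holds for $k$, then $g_2=g_4=\frac14$, and the equality constraint gives $g_5=\frac58+u^k+\frac12v^k\in(\frac58,1]$. So \eqref{exS} applies. If the pair is $(1,5)$, then $v$ is unchanged and $u^{k+1}=(1-\alpha^k)u^k\ge1/(k+5)$. If it is $(3,5)$, then $u$ is unchanged, $v^k\ge u^k>\alpha^k$, and
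\[
v^{k+1}=v^k-\tfrac23\alpha^k(v^k+g_5)\ge v^k-\tfrac56\alpha^k>0 .
\]
The claim follows by induction.

If $(3,5)$ were selected only finitely often, then $v^k$ would be eventually constant and positive while $u^k\to0$, and this would force $(3,5)$ to be selected again. So it is selected infinitely often, each time with $S(\x^k)>5\sqrt2/24$. Hence \eqref{goal} fails in both cases of rule (D).
\end{example}

Condition (U) does not presuppose convergence to a solution. If the method of Example~\ref{ex2} starts from $(\frac34,\frac34,\frac9{16},\frac38,\frac3{16})\trt$, it always selects $(1,5)$ and converges to $(1,\frac34,\frac9{16},\frac38,\frac7{16})\trt$. There $\g=(0,\frac14,\frac18,\frac14,\frac9{16})\trt$, so (U) holds and the limit is not optimal. Thus the case treated in Lemma~\ref{freeze} does occur. This agrees with the warning in \cite[Section 6]{MPS} that \eqref{goal} alone does not imply optimality.

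\section{Convergence without Uniqueness}\label{sec:real}
Lemma~\ref{decrease} does not use (U), and it is enough for two cases of practical interest.

\begin{corollary}\label{cor1}
Let Algorithm~\ref{alg} generate an infinite sequence under {\rm(i)}, {\rm(ii)} and {\rm(A)}. Then $S(\x^k)\to0$ along $K$. In particular, \eqref{goal} holds if $L=0$.
\end{corollary}
\begin{proof}
For $k\in K$ we have $\epsilon S(\x^k)\le\|\d^k\|$, and $\d^k\to\mathbf 0$.
\end{proof}

The same proof covers exact minimization along the feasible part of the ray $\x^k+\alpha\d^k$, even when $\alpha^k>1$. Indeed, for $\d^k\ne\mathbf 0$ this stepsize satisfies \eqref{armijo} with $\theta=1/2$, and by \eqref{slope} it is at least $\min\{1,\rho/(2\Lambda)\}$.

The second case is the numerical setting of \cite[Section 6]{MPS}. Fix tolerances $\zeta,\eta>0$. Define $\Delta^\zeta$ and $S^\zeta$ in the same way as $\Delta$ and $S$, but with the index sets $\{r:x_r\le C-\zeta\}$ and $\{r:x_r\ge\zeta\}$. The algorithm now stops when one of these sets is empty or $\Delta^\zeta(\x^k)\le\eta$, and descent iterations are defined through $S^\zeta$.

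\begin{corollary}\label{cor2}
Under {\rm(i)}, {\rm(ii)} and either stepsize rule, this version of Algorithm~\ref{alg} stops after finitely many iterations.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{decrease} uses $S$ only through the definition of $K$, so an infinite run would have $\liminf_kS^\zeta(\x^k)=0$. But as long as the algorithm does not stop, \eqref{S} gives $S^\zeta(\x^k)\ge\sqrt2\min\{\eta/(2\Lambda),\zeta\}$.
\end{proof}

\end{document}
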